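# $Q(\sigma,\lambda)$ Control Converges for Every Trace-Decay Parameter When States Learn on Separate Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Q(\sigma,\lambda)$ algorithm of Yang et al. learns off-policy with eligibility traces that are neither cut nor reweighted. Its control guarantee requires $\lambda<\frac{1-\gamma}{2\gamma}$, which is about $0.005$ when $\gamma=0.99$. We remove this restriction by a choice of step-sizes. If different states learn on different time scales and the behavior policy is fixed, off-line $Q(\sigma,\lambda)$ control converges exponentially for all $\sigma,\lambda\in[0,1]$ and $\gamma<1$, however far the behavior is from greedy. For $\sigma=0$ the limit is the optimal value function, and the behavior may also change slowly. For $\sigma>0$ the limit is in general biased, and we identify it. The on-line algorithm converges with probability one for every $\lambda$, with error $O(k^{-p})$ after $k$ episodes for any prescribed $p<1/2$. The step-sizes use no knowledge of the transitions or rewards. Two counterexamples show that neither the spread of the step-sizes nor the restriction on changes of behavior can be dropped.

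## 1 Introduction

Eligibility traces let a temporal-difference (TD) method pass one reward back to many earlier decisions [Sutton, 1988]. In off-policy control, those decisions were made by a behavior policy that differs from the greedy target. The usual remedy is to shorten the trace where the two disagree [Watkins, 1989; Munos et al., 2016], which gives up much of its reach.

Yang et al. [2018] added uncut traces to $Q(\sigma)$ [De Asis et al., 2018]. Their algorithm $Q(\sigma,\lambda)$ contains Sarsa$(\lambda)$ at $\sigma=1$, and at $\sigma=0$ it contains the naive $Q(\lambda)$ analyzed by Harutyunyan et al. [2016]. Their main result, Theorem 3, asserts exponential convergence of control for $\lambda<\frac{1-\gamma}{2\gamma}$. Their on-line theorem states no bound on $\lambda$, but its proof needs the mean update to contract toward the optimal values. This fails in general (Remark 1 and Section 6 below).

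For $\sigma=0$ and general behavior, later guarantees still need a small $\lambda$. Kozuno et al. [2021] showed that naive $Q(\lambda)$ can oscillate under a fixed behavior policy. They proved convergence for Peng's $Q(\lambda)$, whose operator is the case $\sigma=\lambda$ and whose limit under fixed behavior is biased. Ok et al. [2026] enlarged the range by truncating the return, but for returns of two or more steps their bound for the truncated operator is at most $\frac{1-\gamma}{\gamma(1+\gamma)}$. Daley [2026] attenuates the trace and accepts a bias. This leaves a basic question: *can uncut, unweighted traces learn the optimal values from a far-from-greedy behavior policy for every $\lambda$?*

We show that they can, by changing only the step-sizes. Our contributions are the following.

- We introduce *partially solved operators*, which link the $Q(\sigma,\lambda)$ operator to its fixed point one state at a time. They give a Lyapunov function where the contraction argument fails.
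- We prove exponential convergence of off-line control for all $\sigma,\lambda\in[0,1]$ (Theorem 1).
- We prove convergence of the on-line algorithm in the same range, at a rate arbitrarily close to $k^{-1/2}$ (Theorem 2).
- We show that exponentially spread step-sizes, and some limit on changes of behavior, are needed for a result like Theorem 1 (Theorems 3 and 4).

The method has several precedents. Fisher and Fuller [1958] stabilized linear iterations by a graded diagonal scaling. Separate time scales in stochastic approximation were analyzed by Borkar [1997], and Leslie and Collins [2003] gave one to each player of a game. Our Lemma 1 is a nonlinear relative of the P-matrix property of discounted games [Jurdziński and Savani, 2008]. Oliviers and Vinnicombe [2026] study non-uniform updates in Monte Carlo policy iteration, an on-policy method. To our knowledge, these ideas have not been used to stabilize off-policy traces.

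## 2 Framework and Notation

We consider a finite Markov decision process (MDP) with non-terminal states $\mathcal S=\{1,\dots,n\}$, numbered in any order. It has actions $\mathcal A$, expected rewards $r(s,a)$ and discount factor $\gamma\in(0,1)$. Transition probabilities may sum to less than one, and the missing mass goes to a terminal state of value zero. Put $H=1/(1-\gamma)$. The norm $\|\cdot\|$ is the sup-norm, and $x^+=\max\{x,0\}$. Write

$$(Pw)(s,a)=\sum_{s'}P^a_{ss'}w(s'),\quad (\mu Q)(s)=\sum_a\mu(s,a)Q(s,a),\quad (MQ)(s)=\max_aQ(s,a).$$

The optimal value function $q^*$ is the unique solution of $q^*=r+\gamma PMq^*$. The distance between two policies is $d(\mu,\mu')=\max_s\sum_a|\mu(s,a)-\mu'(s,a)|$.

### 2.1 One-step Mixed Sampling

Given a target policy $\pi$ and a trajectory drawn from a behavior policy $\mu$, the TD error of $Q(\sigma)$ is

$$\delta_t=R_t+\gamma\big[\sigma Q(S_{t+1},A_{t+1})+(1-\sigma)(\pi Q)(S_{t+1})\big]-Q(S_t,A_t).\tag{1}$$

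If $\pi$ is greedy for $Q$, its conditional mean is $(\mathcal F^\mu Q-Q)(S_t,A_t)$, where

$$\mathcal F^\mu Q=r+\gamma P\big[\sigma\mu Q+(1-\sigma)MQ\big].$$

This map is a $\gamma$-contraction. We denote its fixed point by $q^\mu_\sigma$. Note that $\|q^\mu_\sigma\|\le H\|r\|$, and that $q^\mu_0=q^*$ for every $\mu$.

### 2.2 The $\lambda$-Return Operator

The mixed-sampling operator of Yang et al. adds $\mathbb E_\mu\sum_t(\gamma\lambda)^t\delta_t$ to $Q$. With a greedy target it equals

$$\mathcal G^\mu Q=Q+(I-\gamma\lambda P\mu)^{-1}(\mathcal F^\mu Q-Q),\tag{2}$$

and its only fixed point is $q^\mu_\sigma$.

**Remark 1.** Yang et al. state their limit as $q^*$ for every $\sigma$. This needs correction when $\sigma>0$. Take one state, two self-loops with rewards $0$ and $-1$, and uniform $\mu$. Then $\mathcal G^\mu q^*=q^*-\frac{\gamma\sigma}{2(1-\gamma\lambda)}$. The appropriate limit is $q^\mu_\sigma$, and contraction of $\mathcal F^\mu$ gives $\|q^\mu_\sigma-q^*\|\le\sigma\gamma H\|Mq^*-\mu q^*\|$.

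## 3 Partially Solved Operators

In this section we fix $\mu$ and construct the Lyapunov function. Set

$$(\Lambda Q)(s,a)=(1-\sigma)Q(s,a)+(\sigma-\lambda)(\mu Q)(s),\qquad UQ=M\Lambda Q .$$

Both maps act on each row $Q(s,\cdot)$ separately, and both are $2$-Lipschitz. The map $U+\lambda\mu=\sigma\mu+(1-\sigma)M$ is monotone and nonexpansive. Rearranging (2) shows that $Z=\mathcal G^\mu Q$ is the solution of

$$Z=r+\gamma P(UQ+\lambda\mu Z).\tag{3}$$

### 3.1 Sensitivity to One State

**Definition 1.** Let $0\le j\le n$. The *level-$j$ system* with data $u(j+1),\dots,u(n)$ is

$$Z=r+\gamma Pw,\qquad w(s)=\begin{cases}(UZ)(s)+\lambda(\mu Z)(s),&s\le j,\\ u(s)+\lambda(\mu Z)(s),&s>j.\end{cases}\tag{4}$$

The *partially solved operator* $\mathcal G_j$ maps $Q$ to the solution with data $u=UQ$.

The right side of (4) is a $\gamma$-contraction in $Z$ and is monotone in $(Z,u)$. The solution is therefore unique, monotone in $u$, and $H$-Lipschitz in $u$. In particular,

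$$\|\mathcal G_jQ-\mathcal G_jQ'\|\le2H\max_{s>j}\|Q(s,\cdot)-Q'(s,\cdot)\|,\tag{5}$$

where an empty maximum is zero. By (3), $\mathcal G_0=\mathcal G^\mu$. Also $\mathcal G_nQ=q^\mu_\sigma$ for all $Q$, and every $\mathcal G_j$ fixes $q^\mu_\sigma$. One may think of $\mathcal G_jQ$ as the target seen once states $1,\dots,j$ have finished learning while the others are frozen.

**Lemma 1.** *Let $Z,Z'$ solve the level-$j$ system with data that differ only at one state $i>j$, and put $g=u(i)-u'(i)$. Then for each action $a$,*

$$\big(\Lambda(Z-Z')\big)(i,a)=c_a\,g\quad\text{for some }c_a\in[1-H,\gamma].$$

*Proof.* The case $g=0$ is trivial, so by symmetry assume $g>0$. Monotonicity gives $Z\ge Z'$ and $w\ge w'$. For $s\ne i$,

$$w(s)-w'(s)\le\|Z-Z'\|\le\gamma\|w-w'\|.$$

At state $i$,

$$\omega:=w(i)-w'(i)=g+\lambda\big(\mu(Z-Z')\big)(i)\ge g>0 .$$

Hence $\|w-w'\|=\omega$ and $0\le Z-Z'\le\gamma\omega$. It follows that $\omega\le g+\gamma\omega$, so $g\le\omega\le Hg$. Now

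$$\big(\Lambda(Z-Z')\big)(i,a)=\Big[(1-\sigma)(Z-Z')(i,a)+\sigma\big(\mu(Z-Z')\big)(i)\Big]-(\omega-g).$$

The bracket lies in $[0,\gamma\omega]$. The expression therefore lies between $g-\omega\ge(1-H)g$ and $g-(1-\gamma)\omega\le\gamma g$. ∎

Thus the feedback of a state on itself can be strongly negative, but it never exceeds $\gamma$. A small step-size handles negative feedback, as we show next.

### 3.2 A Lyapunov Function

Put $\kappa=2H^2$. For two rows $x,z\in\mathbb R^{\mathcal A}$ at state $j$, define

$$\psi_j(x,z)=\underbrace{\|x-z\|}_{X}+\kappa\underbrace{\max_a\big(\Lambda(z-x)(a)\big)^+}_{B}+\kappa^2\underbrace{(Ux-Uz)^+}_{E}.$$

This function vanishes at $x=z$. It is Lipschitz in each argument with constant $1+2\kappa+2\kappa^2\le L:=13H^4$. Moreover, $-B\le Ux-Uz\le E$.

Given $Q$, write

$$Z^j=\mathcal G_jQ,\quad g_j=(UQ-UZ^j)(j),\quad V_j(Q)=\psi_j\big(Q(j,\cdot),Z^j(j,\cdot)\big),\quad \Sigma_j=\sum_{i=1}^jV_i(Q).$$

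Both $Z^{j-1}$ and $Z^j$ solve the level-$(j-1)$ system. Their data differ only at state $j$, where the difference is $g_j$. The Lipschitz bound and Lemma 1 give

$$\|Z^{j-1}-Z^j\|\le H|g_j|,\qquad \big(\Lambda(Z^{j-1}-Z^j)\big)(j,a)=c_ag_j,\quad c_a\in[1-H,\gamma].\tag{6}$$

Since $\|(Q-Z^j)(j,\cdot)\|+H|g_j|\le V_j(Q)$, telescoping (6) yields

$$\|Z^0-Z^j\|\le\Sigma_j,\quad\|(Z^0-Q)(j,\cdot)\|\le\Sigma_j,\quad\|Z^j-Q\|\le\Sigma_n,\quad\|Z^j-q^\mu_\sigma\|\le\Sigma_n.\tag{7}$$

**Lemma 2.** *Let $0<\alpha\le1/H$ and $x'=(1-\alpha)Q(j,\cdot)+\alpha Z^{j-1}(j,\cdot)$. Then*

$$\psi_j\big(x',Z^j(j,\cdot)\big)\le\Big(1-\frac{\alpha}{4H}\Big)V_j(Q).$$

*Proof.* Write $x=Q(j,\cdot)$, $z=Z^j(j,\cdot)$ and $g=g_j$. Let $X,B,E$ be the three parts of $\psi_j(x,z)$, and $X',B',E'$ those of $\psi_j(x',z)$. By (6),

$$(\Lambda x')(a)=(1-\alpha)(\Lambda x)(a)+\alpha(\Lambda z)(a)+\alpha c_ag .$$

Thus $(\Lambda x')(a)-Uz\le(1-\alpha+\alpha c_a)g$, and the coefficient lies in $[0,1-\alpha/H]$. Also $-c_ag\le\gamma B+HE$, because $-B\le g\le E$. These two facts and the first part of (6) give

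$$E'\le(1-\tfrac\alpha H)E,\qquad B'\le(1-\tfrac\alpha H)B+\alpha HE,\qquad X'\le(1-\alpha)X+\alpha H(B+E).$$

Since $\kappa/H=2H$, the weighted sum decreases by at least $\alpha\,[X+HB+H(\kappa-1)E]$. This is at least $\frac{\alpha}{4H}(X+\kappa B+\kappa^2E)$, because $\kappa\ge2$. ∎

To combine the states, set

$$\rho=(4H)^5,\qquad\eta=(4H)^{-11},\qquad W^\mu(Q)=\max_{1\le j\le n}\rho^{-j}V_j(Q).$$

By (5), $V_j(Q)\le L(1+2H)\|Q-q^\mu_\sigma\|$. Together with (7), this gives

$$2W^\mu(Q)\le\|Q-q^\mu_\sigma\|\le2\rho^nW^\mu(Q).\tag{8}$$

## 4 $Q(\sigma,\lambda)$ Control with Separated Step-sizes

In this section we analyze the off-line algorithm. Call positive step-sizes $\alpha_1,\dots,\alpha_n$ *separated* if

$$\alpha_1\le1-\gamma\qquad\text{and}\qquad\alpha_{j+1}\le\eta\,\alpha_j\quad(1\le j<n).$$

Let $D$ be the diagonal matrix that multiplies row $s$ by $\alpha_s$. Each iteration takes the greedy target policy and moves toward its mixed-sampling return:

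$$Q_{k+1}=Q_k+D(\mathcal G^{\mu_k}Q_k-Q_k).\tag{9}$$

The choice $D=I$ is the off-line algorithm of Yang et al.

The next lemma covers one iteration. It allows an error $\xi$, which we need on-line, and a change of behavior.

**Lemma 3.** *Let the step-sizes be separated, let $Q'=Q+D(\mathcal G^\mu Q-Q+\xi)$, and let $\Delta=d(\mu,\mu')\le\eta\alpha_n$. Put*

$$b=\max\big\{W^\mu(Q),\ \|\xi\|,\ \sigma H^2\|r\|\Delta/\alpha_n\big\}.$$

*Then $W^{\mu'}(Q')\le\big(1-\frac{\alpha_n}{6H}\big)b$.*

*Proof.* **Step 1: the update.** Keep $\mu$ fixed. Row $j$ of $Q'$ is the row $x'$ of Lemma 2, with $\alpha=\alpha_j$, plus $\alpha_j(Z^0-Z^{j-1}+\xi)(j,\cdot)$. By (7), row $i$ moves by at most $\alpha_i(\Sigma_i+\|\xi\|)$. Lemma 2, (5) and (7) give

$$V_j(Q')\le\Big(1-\frac{\alpha_j}{4H}\Big)V_j(Q)+L\alpha_j(\Sigma_{j-1}+\|\xi\|)+2HL\max_{i>j}\alpha_i(\Sigma_i+\|\xi\|).$$

For every $i\ge0$,

$$\Sigma_i+\|\xi\|\le b\sum_{l=0}^i\rho^l\le\frac{\rho^{i+1}}{\rho-1}\,b\le2\rho^ib.$$

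For $i>j$, separation and $\eta\rho\le1$ give $\alpha_i\rho^i\le\eta\rho\,\alpha_j\rho^j$. Both $L/(\rho-1)$ and $4HL\eta\rho$ are at most $1/(48H)$. Therefore

$$\rho^{-j}V_j(Q')\le\Big(1-\frac{\alpha_j}{4H}+\frac{2\alpha_j}{48H}\Big)b.\tag{10}$$

**Step 2: the change of behavior.** Now let $Z^j$ and $\Sigma_n$ refer to $Q'$ under $\mu$. By (10), $\Sigma_n\le2\rho^nb$. The two cases of $w$ in (4) can be written as

$$(1-\sigma)MZ+\sigma\mu Z\qquad\text{and}\qquad(1-\sigma)MQ'+\sigma\mu Q'+\lambda\mu(Z-Q').$$

By (7), replacing $\mu$ with $\mu'$ changes their values at $Z=Z^j$ by at most $\Delta(2\Sigma_n+\sigma H\|r\|)$. By contraction, the solution moves by at most $H$ times this amount.

For fixed $x,z$, the function $\psi_j(x,z)$ depends on $\mu$ only through $(\sigma-\lambda)\mu(x-z)$, so it changes by at most $L\Delta\|x-z\|$. In total, $V_j(Q')$ increases by at most

$$HL\Delta\,(3\Sigma_n+\sigma H\|r\|)\le6HL\eta\,\alpha_n\rho^nb+L\alpha_nb\le\Big(6HL\eta+\frac L\rho\Big)\alpha_j\rho^jb .$$

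Each term in the last parentheses is at most $1/(48H)$. Add this increase to (10), and use $\frac14-\frac4{48}=\frac16$ and $\alpha_j\ge\alpha_n$. ∎

**Theorem 1 (Convergence of control for every $\lambda$).** *Let $\sigma,\lambda\in[0,1]$ and $\gamma\in(0,1)$. Suppose the step-sizes are separated and $\bar\Delta:=\sup_kd(\mu_k,\mu_{k+1})\le\eta\alpha_n$. Then on every MDP with $n$ states, from every $Q_0$, iteration (9) satisfies*

$$\|Q_k-q^{\mu_k}_\sigma\|\le(4H)^{5n}\max\Big\{\Big(1-\frac{\alpha_n}{6H}\Big)^k\|Q_0-q^{\mu_0}_\sigma\|,\ \frac{2\sigma H^2\|r\|\bar\Delta}{\alpha_n}\Big\}.$$

*In particular, if $\sigma=0$ then $Q_k\to q^*$ exponentially fast. If $\mu_k=\mu$ for all $k$, then $Q_k\to q^\mu_\sigma$ exponentially fast for every $\sigma$.*

*Proof.* Lemma 3 with $\xi=0$ and induction on $k$ give

$$W^{\mu_k}(Q_k)\le\max\Big\{\Big(1-\frac{\alpha_n}{6H}\Big)^kW^{\mu_0}(Q_0),\ \frac{\sigma H^2\|r\|\bar\Delta}{\alpha_n}\Big\}.$$

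Apply (8) at times $0$ and $k$. ∎

**Remark 2.** The rate is slow, because $\alpha_n$ is exponentially small in $n$. Theorem 3 shows that this is in general unavoidable for constant state-dependent step-sizes chosen without knowing the MDP. When $\lambda<\sigma+\frac{1-\gamma}{2\gamma}$, one should use $D=I$, since (3) then makes $\mathcal G^\mu$ a contraction with modulus $\gamma(1-\sigma+|\sigma-\lambda|)/(1-\gamma\lambda)$. Theorem 1 covers all the remaining values of $\lambda$.

## 5 On-line Implementation

We now turn to sampled episodes, with the values updated after every transition.

### 5.1 On-line Learning

Decreasing step-sizes become separated automatically if each state has its own exponent. Fix any

$$\tfrac12<\theta_1<\theta_2<\dots<\theta_n<1 .$$

Lemma 2 needs all actions of one state to move at the same speed. We therefore divide by a running estimate $\hat m(s,a)$ of the number of visits per episode. Apart from this step-size rule, Algorithm 1 is the on-line algorithm of Yang et al.

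> **Algorithm 1: On-line $Q(\sigma,\lambda)$ with separate time scales**
>
> Start with arbitrary $Q$ and with $\hat m\equiv1$. For episodes $k=1,2,\dots$:
>
> 1. Let $Q_k$ be the current table and $\pi_k$ a greedy policy for it. Choose $\mu_k$.
> 2. Set $\alpha_k(s,a)=k^{-\theta_s}/\max\{\hat m(s,a),k^{-\theta_s}\}$ and $e\equiv0$.
> 3. Draw $S_0$ from a fixed distribution and follow $\mu_k$ to termination. At each time $t$, compute $\delta_t$ from (1) using $\pi_k$ and the current $Q$. Then, for all $(s,a)$,
> $$e(s,a)\leftarrow\gamma\lambda e(s,a)+\mathbb I\{(S_t,A_t)=(s,a)\},\qquad Q(s,a)\leftarrow Q(s,a)+\alpha_k(s,a)\,\delta_t\,e(s,a).$$
> 4. With $N_k(s,a)$ the number of visits in this episode, set $\hat m\leftarrow\hat m+k^{-\theta_n}(N_k-\hat m)$.

### 5.2 On-line Convergence Analysis

The policy $\mu_k$ may depend on the history before episode $k$.

**Assumption 1.** Rewards are bounded. All $\mu_k$ lie in a fixed compact set of policies, each of which terminates with probability one from every state and visits every pair $(s,a)$ with positive probability.

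**Assumption 2.** With probability one, $d(\mu_k,\mu_{k+1})=O(1/k)$.

Any fixed policy that terminates and visits all pairs qualifies. So does the running average of the past $\varepsilon$-greedy policies, for fixed $\varepsilon>0$, whenever the uniform policy qualifies.

**Lemma 4.** *Let $\theta,p\in(0,1)$ and let $G_k>0$ be nondecreasing. Suppose the partial sums of $\sum_kk^px_k/G_k$ are bounded. If $y_1=0$ and $y_{k+1}=(1-k^{-\theta})y_k+x_k$, then $y_k=O(k^{-p}G_k)$.*

*Proof.* We have $y_{k+1}=\sum_{i\le k}v_i\,(i^px_i/G_i)$, where $v_i=G_ii^{-p}\prod_{l=i+1}^k(1-l^{-\theta})$. These weights are nondecreasing in $i$, because $(\frac i{i+1})^p\ge1-(i+1)^{-\theta}$. Summation by parts bounds $|y_{k+1}|$ by a constant times $v_k=k^{-p}G_k$. ∎

**Theorem 2 (On-line convergence for every $\lambda$).** *Let $\sigma,\lambda\in[0,1]$ and $\gamma\in(0,1)$. Under Assumptions 1 and 2, Algorithm 1 satisfies $\|Q_k-q^{\mu_k}_\sigma\|\to0$ with probability one. If $\sigma=0$ or the behavior policy is fixed, then with probability one*

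$$\|Q_k-q^{\mu_k}_\sigma\|=O(k^{-p})\qquad\text{for every }p<\theta_1-\tfrac12 .$$

*In particular, naive $Q(\lambda)$ converges to $q^*$ for every $\lambda\in[0,1]$.*

*Proof.* Fix $0<p<\theta_1-\frac12$. If $\sigma>0$ and the behavior varies, require also $p\le1-\theta_n$. Write $q_k=q^{\mu_k}_\sigma$ and $G_k=1+\max_{i\le k}\|Q_i\|$. Let $D_k$ multiply row $s$ by $k^{-\theta_s}$. Products of tables are entrywise. All asymptotic statements hold with probability one, and their constants may depend on the sample path.

We use the standard fact that a square-integrable martingale converges almost surely on the event that its conditional variances are summable. Steps 2 and 3 adapt devices of Jaakkola et al. [1994] and Tsitsiklis [1994], respectively.

**Step 1: visit frequencies.** On the compact set of Assumption 1, the continuous functions $\mu\mapsto\|(P\mu)^t\|$ decrease to zero. By Dini's theorem they do so uniformly. The episode lengths $T_k$ therefore have uniformly geometric conditional tails, and $T_k=O(\log k)$ by Borel–Cantelli. The matrices $(I-P\mu)^{-1}$ are uniformly bounded. Hence the expected visit counts $m^\mu(s,a)$ are Lipschitz in $\mu$, and by compactness they are bounded away from zero.

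Put $m_k=m^{\mu_k}$, and let $\hat m_k$ be the estimate used in episode $k$. Then

$$\hat m_{k+1}-m_{k+1}=(1-k^{-\theta_n})(\hat m_k-m_k)+k^{-\theta_n}(N_k-m_k)+O(1/k).$$

The martingale $\sum_kk^{p-\theta_n}(N_k-m_k)$ converges, so by Lemma 4 the contribution of the middle term tends to zero. The last term is $o(k^{-\theta_n})$ and $\sum_kk^{-\theta_n}=\infty$, so its contribution also tends to zero. Thus

$$\alpha_k(s,a)\,m_k(s,a)=(1+o(1))\,k^{-\theta_s}.\tag{11}$$

**Step 2: one episode.** First compute all TD errors with the table frozen at $Q_k$. Then

$$\sum_te_t(s,a)\delta_t=\sum_i\mathbb I\{(S_i,A_i)=(s,a)\}\sum_{t\ge i}(\gamma\lambda)^{t-i}\delta_t .$$

By the Markov property and (2), this table equals $m_k(\mathcal G^{\mu_k}Q_k-Q_k)+\zeta_k$, where $\zeta_k$ has conditional mean zero. Traces are at most $H$, so the conditional second moment of $\zeta_k/G_k$ is bounded by a deterministic constant.

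In the actual episode, each transition changes $Q$ by at most $c\|\alpha_k\|(1+\|Q\|)$, for a constant $c$. The table therefore stays within $(\exp(c\|\alpha_k\|T_k)-1)G_k$ of $Q_k$. The TD error is $2$-Lipschitz in the table, so the actual sum differs from the frozen one by $O(k^{-\theta_1}\log^2k)\,G_k$. Using (11) and (5), we obtain

$$Q_{k+1}=Q_k+D_k(\mathcal G^{\mu_k}Q_k-Q_k+\xi_k)+\alpha_k\zeta_k,\qquad\|\xi_k\|\le o(1)\|Q_k-q_k\|+O(k^{-p}G_k).$$

**Step 3: removing the noise.** Let $Y_1=0$ and $Y_{k+1}=(I-D_k)Y_k+\alpha_k\zeta_k$. Both $\alpha_k\le1$ and $G_k$ are known before episode $k$. Hence $\sum_kk^p\alpha_k\zeta_k/G_k$ is a square-integrable martingale. Its conditional variances are $O(k^{2p-2\theta_1})$, so it converges. Lemma 4 gives $\|Y_k\|=O(k^{-p}G_k)$.

The table $\tilde Q_k=Q_k-Y_k$ satisfies

$$\tilde Q_{k+1}=\tilde Q_k+D_k(\mathcal G^{\mu_k}\tilde Q_k-\tilde Q_k+\tilde\xi_k),\qquad\tilde\xi_k=\xi_k+\mathcal G^{\mu_k}Q_k-\mathcal G^{\mu_k}\tilde Q_k .$$

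Put $W_k=W^{\mu_k}(\tilde Q_k)$. By (5) and (8), $\|\tilde\xi_k\|\le o(1)W_k+O(k^{-p}G_k)$.

**Step 4: convergence.** For large $k$, the step-sizes $k^{-\theta_s}$ are separated and $d(\mu_k,\mu_{k+1})\le\eta k^{-\theta_n}$. The third term in the maximum of Lemma 3 is either zero or $O(k^{\theta_n-1})=O(k^{-p})$. So there is a finite $C$ such that, for all large $k$,

$$W_{k+1}\le\Big(1-\frac{k^{-\theta_n}}{6H}\Big)\max\{W_k,\ Ck^{-p}G_k\}.$$

Since $\theta_n<1$, the first factor is eventually at most $(\frac k{k+1})^p$. Induction gives $W_k=O(k^{-p}G_k)$. By (8) and Step 3,

$$\|Q_k-q_k\|=O(k^{-p}G_k).$$

In particular, $1+\|Q_k\|\le1+H\|r\|+G_k/2$ for large $k$. Thus $G_k$ is bounded, and $\|Q_k-q_k\|=O(k^{-p})$. ∎

**Remark 3.** A decaying sampling parameter removes the bias. If episode $k$ uses $\sigma_k=O(k^{-1/2})$, its operator (2) differs at $Q_k$ from the one with $\sigma=0$ by at most $2H\sigma_k\|Q_k\|$. This is absorbed into $\xi_k$ in Step 2. Hence $\|Q_k-q^*\|=O(k^{-p})$ for every $p<\theta_1-\frac12$.

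## 6 Counterexamples

In this section we examine the two hypotheses of Theorem 1. A fixed point is *stable* if iterates that start close enough to it remain in any prescribed neighborhood. Theorem 1 implies stability when $\sigma=0$ or the behavior is fixed. If greedy actions at the fixed point are unique, then (9) is affine nearby, and an eigenvalue outside the closed unit disc rules out stability.

### 6.1 The Step-sizes Must Be Spread

**Theorem 3.** *Let $\sigma<\lambda^2$, and let $\gamma$ be close enough to $1$. There are $c\in(0,1)$ and $\ell\ge2$, independent of $n$, with the following property. If $\alpha_1,\dots,\alpha_n\in(0,1]$ make $q^\mu_\sigma$ stable for every $n$-state MDP and every fixed $\mu$, then*

$$\min_s\alpha_s\le c^{\lfloor(n-1)/(\ell-1)\rfloor}\max_s\alpha_s .$$

*Proof.* We first find complex numbers $x,y$ of modulus one such that

$$\nu=\frac{1-\gamma\sigma y-\gamma(1-\sigma)x}{1-\gamma\lambda y}$$

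has negative real part. A suitable $x$ exists if

$$\operatorname{Re}\big[(1-\gamma\sigma y)(1-\gamma\lambda\bar y)\big]<\gamma(1-\sigma)|1-\gamma\lambda y| .$$

At $\gamma=1$ and $\operatorname{Re}y=1-h$, the square of the right side minus the square of the left side is

$$2h(1-\sigma)(\lambda^2-\sigma)-(\sigma+\lambda)^2h^2.$$

This is positive for small $h>0$, so the inequality holds for $\gamma$ near $1$. By density we may take $x=\omega^i$ and $y=\omega^j$, where $\omega$ is a primitive $\ell$-th root of unity for some $\ell\ge2$.

Take the states $\mathbb Z/\ell\mathbb Z$ with two actions. The first adds $i$ and pays $0$. The second adds $j$ and pays $-1$. Let $\pi$ always choose the first and $\mu$ the second. By symmetry, $\pi$ is the unique greedy policy for $q^\mu_\sigma$. Near this point, the linear part of (9) is $I-DJ$, where

$$J=(I-\gamma\lambda P\mu)^{-1}\big(I-\gamma\sigma P\mu-\gamma(1-\sigma)P\pi\big).$$

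For $\chi(s)=\omega^s$, the vector $P\chi$ is an eigenvector of $J$ with eigenvalue $\nu$. By continuity and scaling, there is $c\in(0,1)$ such that $DJ$ has an eigenvalue with negative real part whenever the smallest of the $\ell$ step-sizes is at least $c$ times the largest. The fixed point is then unstable.

This MDP can be placed on any $\ell$ of the $n$ states, with the others terminating at once. Sorting the step-sizes in decreasing order, we must therefore have $\alpha_{s+\ell-1}<c\,\alpha_s$ for all $s\le n-\ell+1$. Iterating gives the claim. ∎

If every action terminates at once, the error at state $s$ decays exactly as $(1-\alpha_s)^k$. For the parameters of Theorem 3, the best worst-case rate of (9) under fixed behavior is therefore $1-e^{-\Theta(n)}$, and Theorem 1 attains this order.

### 6.2 The Behavior Cannot Change Arbitrarily

**Theorem 4.** *Let $\sigma=0$ and $\gamma\lambda>\frac12$. There are an MDP and a periodic sequence $\mu_k$ for which $q^*$ is unstable under (9) for all sufficiently small positive step-sizes, whatever their ratios.*

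*Proof.* Put $\beta=\gamma\lambda$, and choose $\ell$ with $\frac\beta{1-\beta}(1-\frac2\ell)>1$. The states are $\{1,\dots,\ell\}\times\{+,-\}$, and an action names the next state. Moving to $(1,+)$ pays $0$ and every other move pays $-1$, so the optimal policy $\pi^*$ is unique. The policy $\mu^{(i)}$ keeps $(i,\pm)$ in place and sends $(j,\pm)$ to $(i,\mp)$ for $j\ne i$. Use $\mu^{(1)},\dots,\mu^{(\ell)}$ cyclically.

Let $K=\frac1\ell\sum_i(I-\beta P\mu^{(i)})^{-1}$. Each state transition matrix $\Pi_i=\mu^{(i)}P$ is idempotent, and

$$(I-\beta P\mu^{(i)})^{-1}=I+\beta P(I-\beta\Pi_i)^{-1}\mu^{(i)}.$$

Sylvester's determinant identity gives

$$\det K=\det\Big(I+\frac\beta{1-\beta}\bar\Pi\Big),\qquad\bar\Pi=\frac1\ell\sum_i\Pi_i .$$

On functions $f(j,\pm)=g(j)$, the matrix $\bar\Pi$ replaces $g$ by its mean, with eigenvalues $1$ and $0$. On functions $f(j,\pm)=\pm g(j)$, it replaces $g$ by $\frac2\ell g$ minus the mean of $g$. There its eigenvalues are $\frac2\ell$ and, exactly once, $\frac2\ell-1$. Hence $\det K<0$.

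Let $\Phi$ be the linear part of one period of (9) near $q^*$. Expanding the product gives

$$I-\Phi=D\big[\ell K(I-\gamma P\pi^*)+O(\|D\|)\big].$$

Since $\det(I-\gamma P\pi^*)>0$, we have $\det(I-\Phi)<0$ for all small positive $D$. Thus $\Phi$ has a real eigenvalue greater than $1$. ∎

## 7 Conclusion

With one time scale per state and slowly changing behavior, $Q(\sigma,\lambda)$ control needs no bound on $\lambda$ and no bound on the distance between behavior and target. At $\sigma=0$ it reaches $q^*$, exponentially off-line and at a rate arbitrarily close to $k^{-1/2}$ on-line. Under fixed behavior, the same rates hold for every $\sigma$ with limit $q^\mu_\sigma$.

These results concern convergence and do not show a speed advantage over one-step learning. The off-line rate degrades exponentially with the number of states, and the on-line rate may take very long to set in. We leave open whether step-sizes adapted to the MDP can avoid this cost while keeping the benefit of long traces.
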